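\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Unbalanced Saddles:\\ Stretched-Exponential Escape Tails in Narrow Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valavi, Liu and Ramadge showed that the negative curvature at the strict saddles of $J(W,S)=\frac12\|X-WS\|_F^2$ is bounded away from zero on the balanced manifold $\cM_0$, but in general not on the whole space. We quantify what this costs gradient flow. Let $X$ be $m\times n$ of rank $r$, let $k$ be the inner dimension, and draw the initial point from an isotropic Gaussian with any variance $\eps^2$ and any center, for example a point of $\cM_0$. For $k\le m+n-2r$, we prove that the probability of not having passed the plateau at $J(0)$ by time $t$ is $\exp(-(1+o(1))\,k\|X\|_F\sqrt{2t}/\eps)$. When the best rank-$k$ approximation of $X$ is unique, the time needed to pass the lowest saddle has an exponential tail if and only if $k\ge m+n-1$. Below this width we give an explicit stretched-exponential lower bound, and prove that its constant is exact when $k=1$ or $r=1$. In contrast, if also $k\le r$, $k<m$ and $2k<n$, then moving a centered Gaussian point along its orbit to $\cM_0$ gives an exponential tail whose rate is exactly the singular value gap $\sigma_k-\sigma_{k+1}$.
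\end{abstract}

\section{Introduction}

Matrix factorization is a standard test of the idea that a benign landscape makes a non-convex problem easy. Baldi and Hornik \cite{BH} showed that its critical points are global minima or saddles. The saddles are strict, so gradient methods almost surely do not converge to them \cite{Lee}. Quantitative guarantees, such as those of Ge et al.\ \cite{Ge} and Jin et al.\ \cite{Jin}, ask for more: the negative curvature must be bounded away from zero.

Valavi, Liu and Ramadge \cite{VLR} examined this requirement. They found two families of saddles on which it fails, one with $WS=0$ and one obtained by moving a saddle along its orbit under the general linear group. They then used the conservation of $W^TW-SS^T$ under gradient flow \cite{ACH,DHL}. On the invariant manifold $\cM_0$ where this matrix vanishes, they proved a uniform bound in terms of the singular values of $X$, and they suggested that the picture deteriorates only gradually away from $\cM_0$. Their analysis leaves open whether the weak saddles have any effect on a randomly initialized flow.

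Later work has mostly given upper bounds on the convergence time. Ye and Du \cite{YD} show that for $k=r$ a small Gaussian initialization converges in logarithmic time with high probability. Min et al.\ \cite{Min} obtain an exponential rate from the eigenvalues of $W^TW-SS^T$, and this rate is generically positive when $k\ge m+n-1$. Zhang and Peyr\'e \cite{ZP} prove exponential convergence with high probability for sufficiently wide networks. When $W^TW-SS^T$ is a multiple of the identity, the flow has a closed form \cite{Fuk,Tar}, which Martin et al.\ \cite{MBB} analyze in high dimension. Known lower bounds rest on other mechanisms: a specially designed objective \cite{DuExp}, growing depth \cite{Sha}, or degenerate minima \cite{XDD}. We know of no earlier determination of the tail of an escape time for this problem.

This paper shows that the weak saddles change the order of that tail. A saddle of squared norm $c$ can have curvature of order $1/c$. A Gaussian initialization lands near it at a cost $e^{-c/2\eps^2}$, and remains there until time $t$ at a further cost $e^{-O(t/c)}$. The best compromise is $c\asymp\sqrt t$. Trade-offs of this kind are familiar from trapping in random media \cite{DV}. We turn this one into lower bounds with explicit constants. For the first plateau we prove a matching upper bound whenever $k\le m+n-2r$, without using a closed form for the flow. We then show that the obstruction to reaching the optimum disappears exactly at width $m+n-1$. Finally, for a balanced low-rank initialization we identify the gap $\sigma_k-\sigma_{k+1}$ from \cite{VLR} as the exact rate of an exponential tail. Thus the benefit of uniform curvature on $\cM_0$ does not survive a Gaussian perturbation of the initial point, however small its variance.

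\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Fix $X\in\R^{m\times n}$ of rank $r\ge1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, with $\sigma_i=0$ for $i>r$, and let $u_1,\dots,u_m$ and $v_1,\dots,v_n$ be orthonormal bases of singular vectors. For any other matrix $A$, $\sigma_i(A)$ is its $i$-th largest singular value. The letter $K$ denotes positive constants that may change from line to line. They depend on neither the time horizon $t$ nor the initial point. All asymptotics are for $t\to\infty$ with the other parameters fixed.

\subsection{Gradient Flow and Imbalance}

For $Z=(W,S)\in\R^{m\times k}\times\R^{k\times n}$ put
\[
M=WS,\qquad R=X-M,\qquad J=\tfrac12\|R\|^2,\qquad D=J(0)-J=\ip XM-\tfrac12\|M\|^2 .
\]
The gradient flow $Z_t$ and the second derivative of $J$ are given by
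\begin{gather}
\dot W=RS^T,\qquad \dot S=W^TR,\label{eq:flow}\\
\ip{\nabla^2J(Z)[(G,H)]}{(G,H)}=\|GS+WH\|^2-2\ip R{GH}.\label{eq:hess}
\end{gather}
The imbalance $C=W^TW-SS^T$ is conserved, and $\cM_0=\{Z\colon C=0\}$. Let $c_1,\dots,c_k$ be the eigenvalues of $C$, let $c_{\min}=\min_j|c_j|$, and let $C=C_+-C_-$ be the decomposition into positive and negative parts. Define
\[
\Theta=W^TW-C_+=SS^T-C_-,\qquad \theta=\trace\Theta .
\]
The next two lemmas are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:basic}
Along every solution of \eqref{eq:flow}:

(a) $\theta\ge0$, $\|Z\|^2=\|C\|_*+2\theta$, $\|\Theta\|\le\|M\|$, and $\|M\|^2\ge\theta^2/k+c_{\min}\theta$.

(b) $\dot\theta=2D-\|M\|^2$.

(c) $\|Z_t\|^2\le\|Z_0\|^2+2\sqrt k\,\|X\|$ for all $t\ge0$.

(d) $J(Z_1)\le J(0)+2k$.
\end{lemma}

\begin{lemma}\label{lem:loj}
Let $0<\delta_0<\sigma_r^2/2$. Every $Z$ with $0\le D\le\delta_0$ satisfies $D\le K(1+\|Z\|^2)\|\nabla J\|^2$.
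\end{lemma}

\subsection{Two Escape Times}

Let $\ell=\min\{k,r\}$, $\Delta=(\sigma_\ell^2-\sigma_{\ell+1}^2)^{1/2}$ and $J_*=\min J$. We study
\begin{align*}
T_0&=\inf\{t\colon J(Z_t)\le J(0)-\delta_0\}, &&0<\delta_0<\sigma_r^2/2,\\
T_*&=\inf\{t\colon J(Z_t)\le J_*+\delta_*\}, &&0<\delta_*<\Delta^2/2 .
\end{align*}
The first threshold lies between the two highest critical values of $J$, and the second between the two lowest. The definition of $T_*$ requires $\Delta>0$. This says that the best approximation of $X$ of rank at most $k$ is unique, and it is automatic for $k\ge r$.

Except in \S\ref{sec:M0}, the initial point has law $N(\bar Z,\eps^2I)$, where $\bar Z$ and $\eps>0$ are arbitrary. Its density $\varphi$ satisfies
\begin{equation}\label{eq:density}
\log\varphi(Z)=-\|Z\|^2/(2\eps^2)+O(1+\|Z\|).
\end{equation}

\section{The Cost of Unbalanced Saddles}

Our approach is to assign a cost to each saddle and then to construct cheap saddles. For a critical point $Z^*$, let $\Lambda(Z^*)$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2J(Z^*)$.

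\subsection{Trapping Near a Weak Saddle}

The following estimate is in the spirit of the volume lemma of Bowen and Ruelle \cite{BR}. We use Shilnikov's boundary value method \cite{Shi} on a shrinking ball, so that no spectral gap is needed.

\begin{lemma}\label{lem:trap}
Let $T$ be $T_0$ or $T_*$. Let $Z^*=Z^*(t)$ be strict saddles with $\|Z^*\|=O(t^{1/4})$ and with a common value of $J$ above the threshold defining $T$. Then
\[
\log\Prob(T>t)\ge-\frac{\|Z^*\|^2}{2\eps^2}-\Lambda(Z^*)\,t-O(t^{1/4}).
\]
\end{lemma}

\begin{proof}
Put $\cH=\nabla^2J(Z^*)$ and $\rho=t^{-2}$. The Hessian is quadratic in $Z$. So on the closed ball of radius $\rho$ about $Z^*$ it differs from $\cH$ by at most $1/(8t)$ in operator norm, for large $t$. There $z=Z-Z^*$ obeys $\dot z=-\cH z+g(z)$, where $g(0)=0$ and $g$ is $1/(8t)$-Lipschitz. Write $z=x+y$ and $g=g_x+g_y$, with $y$ in the negative eigenspace of $\cH$, of dimension $\nu$, and $x$ in its orthogonal complement. Given $x(0)$ and $y(t)$ of norm at most $\rho/4$, consider
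\begin{align*}
x(s)&=e^{-s\cH}x(0)+\int_0^se^{-(s-s')\cH}g_x(z(s'))\,ds',\\
y(s)&=e^{(t-s)\cH}y(t)-\int_s^te^{(s'-s)\cH}g_y(z(s'))\,ds' .
\end{align*}
Each exponential has norm at most one on the subspace where it acts. The right sides therefore define a contraction on the continuous paths in the ball. Its fixed point is a trajectory that stays in the ball during $[0,t]$. Call such trajectories trapped.

Fix $x(0)$ of norm at most $\rho/4$. We have shown that $y(0)\mapsto y(t)$ maps the trapped initial values onto a set containing a $\nu$-ball of radius $\rho/4$. In the ball, the trace of $-\nabla^2J$ on any $\nu$-plane is at most $\Lambda+\nu/(8t)$. Hence the Jacobian of this map is at most $e^{\Lambda t+\nu}$ at trapped points. By the area formula and integration over $x(0)$, the trapped initial points have volume at least $t^{-K}e^{-\Lambda t}$. Since $J=J(Z^*)+o(1)$ on the ball, all of them have $T>t$. Now apply \eqref{eq:density}.
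\end{proof}

We say that a family of strict saddles $Z^\alpha$, defined for large $\alpha$, has \emph{cost} $\kappa$ if
\[
\|Z^\alpha\|^2=\kappa\alpha+O(1)\qquad\text{and}\qquad\Lambda(Z^\alpha)\le\kappa/\alpha .
\]
If the family has a common value of $J$ above the threshold, then the choice $\alpha=\eps\sqrt{2t}$ gives
\begin{equation}\label{eq:cost}
\log\Prob(T>t)\ge-\kappa\sqrt{2t}/\eps-O(t^{1/4}).
\end{equation}

To compute $\Lambda$ we use the invariant subspaces from \cite{VLR}. Suppose that $R=\sum_{i\in I}\sigma_iu_iv_i^T$ for some $I\subseteq\{1,\dots,r\}$, and that $W^Tu_i=0$ and $Sv_i=0$ for $i\in I$. Then $Z$ is critical. For $i\in I$, the Hessian preserves the space of directions $(u_ix^T,yv_i^T)$, and acts on $(x,y)\in\R^{2k}$ by
\begin{equation}\label{eq:block}
\begin{bmatrix}SS^T&-\sigma_iI_k\\-\sigma_iI_k&W^TW\end{bmatrix}.
\end{equation}
On the orthogonal complement of these spaces $\ip R{GH}=0$, so \eqref{eq:hess} is nonnegative there.

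Call a column of $W$ together with the matching row of $S$ a \emph{unit}. Suppose its two vectors have squared norms $p$ and $q$ and are orthogonal to those of all other units. It then contributes to \eqref{eq:block} a $2\times2$ block of trace $p+q$ and determinant $pq-\sigma_i^2$. This block has a negative eigenvalue $-\mu$ exactly when $\sigma_i^2>pq$, and then
\begin{equation}\label{eq:unit}
\mu(\mu+p+q)=\sigma_i^2-pq .
\end{equation}
A \emph{balanced unit} is $(\sqrt{\sigma_j}u_j,\sqrt{\sigma_j}v_j^T)$. An \emph{idle unit} of size $a$ is $(au_j,0)$ or $(0,av_j^T)$ with $j>r$. There are $m+n-2r$ mutually orthogonal idle units.

\subsection{The Saddles with $WS=0$}

These saddles include the first degenerating family of \cite{VLR}. They determine the tail of $T_0$.

\begin{theorem}\label{thm:first}
If $k\le m+n-2r$, then
\[
\log\Prob(T_0>t)=-\frac{k\|X\|\sqrt{2t}}{\eps}+O(t^{3/8}).
\]
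\end{theorem}

\begin{proof}
Take $k$ distinct idle units with $a^2=\|X\|\alpha$. Then $R=X$ and $\|Z^\alpha\|^2=k\|X\|\alpha$. By \eqref{eq:unit}, $\Lambda\le k\sum_i\sigma_i^2/a^2=k\|X\|/\alpha$. So the family has cost $k\|X\|$, and \eqref{eq:cost} gives the lower bound. The upper bound is proved in Appendix \ref{app:upper}.
\end{proof}

The upper bound is the harder half. It must cover all trajectories, including those that start far from any saddle and those whose imbalance has eigenvalues of very different sizes. Note that the leading term depends on neither the center $\bar Z$ nor the threshold $\delta_0$.

\subsection{The Lowest Saddles}

For $k\le m+n-2$ define
\[
\kappa=\begin{cases}
(k-\ell+1)\,\Delta,&k\le m+n-r-1;\\[2pt]
\displaystyle(m+n-2r)\,\sigma_r+\sum_{j=m+n-1-k}^{r-1}\sqrt{2\sigma_r(\sigma_r+\sigma_j)},&k\ge m+n-r .
\end{cases}
\]

\begin{theorem}\label{thm:last}
Let $\Delta>0$ and $k\le m+n-2$.

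(a) $\log\Prob(T_*>t)\ge-\kappa\sqrt{2t}/\eps-O(t^{1/4})$.

(b) If $k=1$ or $r=1$, then $\log\Prob(T_*>t)=-\kappa\sqrt{2t}/\eps+O(t^{3/8})$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:cost}, it suffices to give a family of cost $\kappa$ with $J=J_*+\Delta^2/2$.

Case (i): $k<r$. Take the balanced units with $j<k$, and the unit $(au_{k+1},a^{-1}\sigma_{k+1}v_{k+1}^T)$ with $a^2=\Delta\alpha$. The only negative eigenvalue comes from the last unit and $i=k$. By \eqref{eq:unit}, $\Lambda\le\Delta^2/a^2$. The cost is $\Delta$.

Case (ii): $r\le k\le m+n-r-1$. Take the balanced units with $j<r$, and $k-r+1$ distinct idle units with $a^2=\sigma_r\alpha$. Then $I=\{r\}$. The balanced units give no negative eigenvalue, and each idle unit adds $\sigma_r=\Delta$ to the cost.

Case (iii): $m+n-r\le k\le m+n-2$. Take the balanced units with $j<r$, and all $m+n-2r$ idle units with $a^2=\sigma_r\alpha$. For each $j$ with $m+n-1-k\le j\le r-1$, replace the $j$-th balanced unit by the pair of units
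\[
(a_ju_je^T,\ a_jfv_j^T)\in\R^{m\times2}\times\R^{2\times n},\qquad 2a_j^2=\kappa_j\alpha,\qquad\kappa_j=\sqrt{2\sigma_r(\sigma_r+\sigma_j)} .
\]
Here $e,f\in\R^2$ are unit vectors with $a_j^2e^Tf=\sigma_j$. This leaves $WS$ unchanged and brings the number of units to $k$.

The pair contributes a $4\times4$ block to \eqref{eq:block}. Let $F$ be the reflection that exchanges $e$ and $f$. The subspaces $x=\pm Fy$ are invariant, and on them the block acts on $y$ as $a_j^2ee^T\mp\sigma_rF$. These two matrices have trace $a_j^2$ and determinants $\sigma_r(\sigma_j-\sigma_r)\ge0$ and $-\kappa_j^2/2$. So there is one negative eigenvalue, of absolute value at most $\kappa_j^2/(2a_j^2)=\kappa_j/\alpha$. The pair has squared norm $\kappa_j\alpha$, and hence adds $\kappa_j$ to the cost.

(b) If $r=1$, then $\kappa=k\|X\|$ and $T_*=T_0$ for $\delta_0=\sigma_1^2/2-\delta_*$. So Theorem \ref{thm:first} applies. The case $k=1$ is proved in \S\ref{app:k1}.
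\end{proof}

Case (i) moves a saddle along its orbit by a scaling, as in \cite{VLR}. Case (iii) uses a shear, which makes two large factors almost annihilate each other. This produces weak saddles even for a square invertible $X$ with $n\le k\le2n-2$.

The initial points found above have squared norm of order $\eps\sqrt t$. For small $\eps$ they are very rare, so the theorems are consistent with high-probability bounds such as that of \cite{YD}. They do rule out any exponential rate for the expected loss, since
\[
\Ex J(Z_t)-J_*\ \ge\ \delta_*\Prob(T_*>t)\ \ge\ \exp\big(-\kappa\sqrt{2t}/\eps-O(t^{1/4})\big)
\]
under the assumptions of Theorem \ref{thm:last}.

\section{Exponential Tails}

We first show that the range of widths in Theorem \ref{thm:last} cannot be enlarged. The imbalance bound of \cite{Min} gives a time inversely proportional to an eigenvalue of $C$, which yields only a polynomial tail. We need a logarithmic dependence on $C$.

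\begin{theorem}\label{thm:wide}
Let $k\ge m+n-1$. There are $K_0,\gamma>0$, depending only on $X$, $k$ and $\delta_*$, such that:

(a) For every initial point, $T_*>t$ implies $\sigma_{m+n-1}(C)\le K_0(1+\|Z_0\|^2)e^{-t/K_0}$.

(b) For large $t$, $\ -(k-m-n+2)\sigma_rt-O(\sqrt t)\le\log\Prob(T_*>t)\le-\gamma t$.
\end{theorem}

\begin{proof}
(a) Here all constants depend only on $X$, $k$ and $\delta_*$. We may assume $t>2$.

Step (i): the residual varies slowly. By Lemma \ref{lem:basic}(d), $\|R\|\le K$ after time $1$, and $f=\|\nabla J\|^2$ has $\int_1^\infty f\le K$. In particular $f\le K$ at some time in $[1,2]$. By \eqref{eq:hess},
\[
\dot f=-2\|\dot R\|^2+4\ip R{\dot W\dot S}\le-2\|\dot R\|^2+2\|R\|f .
\]
Hence $\int_2^\infty\|\dot R\|^2\le K$. Moreover $\dot R=-WW^TR-RS^TS$. So $R$ evolves by left and right multiplication by contractions, and each of its singular values is nonincreasing.

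Step (ii): a long interval with a spectral gap. On $[2,t]$ we have $\|R\|_2\ge b_0:=\sqrt{2\delta_*/m}$. Put $g=b_0/(6(m+1))$. By Step (i), we can cut $[2,t]$ into at most $K$ intervals, on each of which $\int\|\dot R\|^2\le g^3$ and every singular value of $R$ moves by at most $g$. Work on the longest one, of length $2l\ge(t-2)/K$. Set
\[
Y=\begin{bmatrix}W\\S^T\end{bmatrix},\qquad\cR=\begin{bmatrix}0&R\\R^T&0\end{bmatrix},\qquad\text{so that }\dot Y=\cR Y .
\]
At the left endpoint, some interval $(\rho-3g,\rho+3g)\subseteq(0,b_0)$ contains no singular value of $R$. The two bands $\pm[\rho-g,\rho+g]$ then stay at distance at least $g$ from the spectrum of $\cR$.

Step (iii): two almost null vectors. We follow a Rayleigh quotient, as in log-convexity arguments \cite{AN}. Let $\xi\ne0$ solve $\dot\xi=-\cR\xi$, so that $Y^T\xi$ is constant. Put $e=\xi/\|\xi\|$ and $N=e^T\cR e$. Then
\[
\tfrac{d}{ds}\log\|\xi\|=-N,\qquad\dot N=-2\|(\cR-N)e\|^2+e^T\dot\cR e .
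\]
While $N$ is in either band, $\dot N\le-2g^2+\|\dot R\|\le\|\dot R\|^2/(8g^2)$. The right side integrates to at most $g/8$, so $N$ cannot cross a band upward.

Choose $\xi_+$ to be a top eigenvector of $\cR$ at the right endpoint, and $\xi_-$ to be a bottom eigenvector at the left endpoint. Then $N_+\ge2g$ and $N_-\le-2g$ throughout the interval. At its midpoint we therefore have
\[
\|Y^Te_\pm\|\le e^{-2gl}\sup_s\|Z_s\|,\qquad 4g\le N_+-N_-=(e_+-e_-)^T\cR(e_++e_-).
\]
The second inequality gives $\|e_+\pm e_-\|\ge1/K$. So $Y^T$ has norm at most $Ke^{-2gl}\sup_s\|Z_s\|$ on a plane in $\R^{m+n}$, and this bounds $\sigma_{m+n-1}(Y)$. The claim follows from $C=Y^T\diag(I_m,-I_n)Y$ and Lemma \ref{lem:basic}(c).

(b) Let $p(Z_0)$ be the leading principal minor of $C$ of order $m+n-1$. This is a nonzero polynomial of degree $d=2(m+n-1)$, and $|p|\le\|C\|_2^{m+n-2}\sigma_{m+n-1}(C)$. By (a), if $\|Z_0\|\le t$ and $T_*>t$, then $|p|\le t^Ke^{-t/K_0}$. The Carbery--Wright inequality \cite{CW} states that a fixed nonzero polynomial of degree $d$ in a nondegenerate Gaussian vector satisfies $\Prob(|p|\le\eta)\le K\eta^{1/d}$ for all $\eta>0$. Since $\Prob(\|Z_0\|>t)\le e^{-t^2/K}$ for large $t$, the upper bound holds with $\gamma=1/(2dK_0)$.

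For the lower bound, append $k-m-n+2$ zero units to the family of width $m+n-2$ in the proof of Theorem \ref{thm:last}. (If $m=n=1$, use the origin.) By \eqref{eq:unit}, each zero unit adds $\sigma_r$ to $\Lambda$. Apply Lemma \ref{lem:trap} with $\alpha=\sqrt t$.
\end{proof}

\begin{corollary}
Let $\Delta>0$. For every center $\bar Z$ and every $\eps>0$, there exists $a>0$ with $\Ex e^{aT_*}<\infty$ if and only if $k\ge m+n-1$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:last}(a) and Theorem \ref{thm:wide}(b).
\end{proof}

\subsection{The Exact Rate on $\cM_0$}\label{sec:M0}

Let $k\le r$. Draw $(W,S)$ from $N(0,\eps^2I)$, take a compact SVD $WS=\hat U\hat\Sigma\hat V^T$, and start the flow at
\begin{equation}\label{eq:bal}
Z_0=(\hat U\hat\Sigma^{1/2},\ \hat\Sigma^{1/2}\hat V^T)\in\cM_0 .
\end{equation}
This is the balancing procedure of \cite{ACGH}. Almost surely both factors have rank $k$, and $Z_0$ lies on the orbit of $(W,S)$ under $\mathrm{GL}_k$.

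\begin{theorem}\label{thm:bal}
Let $k\le r$, $\Delta>0$, $k<m$ and $2k<n$. For the initialization \eqref{eq:bal},
\[
\log\Prob(T_*>t)=-(\sigma_k-\sigma_{k+1}+o(1))\,t .
\]
\end{theorem}

\begin{proof}
See \S\ref{app:bal}.
\end{proof}

The rate is the magnitude of the least Hessian eigenvalue at the lowest saddle in $\cM_0$, as computed in \cite{VLR}. The unbalanced point $(W,S)$ has the same product and the same loss as $Z_0$. Yet by Theorem \ref{thm:last}, the flow started from it has a tail of at least $\exp(-(1+o(1))\Delta\sqrt{2t}/\eps)$.

\section{Conclusion}

The distinction drawn in \cite{VLR} between uniform and non-uniform negative curvature appears in the dynamics as the difference between $t$ and $\sqrt t$ in an exponent. Under Gaussian initialization with $\Delta>0$, the weak saddles prevent an exponential tail for $T_*$ at exactly the widths $k\le m+n-2$. For the first plateau with $k\le m+n-2r$, and for $T_*$ with $\min\{k,r\}=1$, they account for the entire leading term.

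We have not proved a matching upper bound for $T_*$ when $\min\{k,r\}\ge2$ and $k\le m+n-2$. That would require showing that a passage near one saddle does not concentrate trajectories too strongly on the stable manifold of a lower one.

\appendix

\section{Auxiliary Lemmas and Proofs}\label{app:aux}

\begin{proof}[\bf Proof of Lemma \ref{lem:basic}]
(a) Use an orthonormal basis of $\R^k$ in which $C$ is diagonal. Then $\Theta_{jj}=\min\{\|W_{:,j}\|^2,\|S_{j,:}\|^2\}\ge0$. Taking traces gives the formula for $\|Z\|^2$. The remaining claims follow from
\[
\|M\|^2=\ip{C_++\Theta}{C_-+\Theta}=\|\Theta\|^2+\textstyle\sum_j|c_j|\Theta_{jj}.
\]
(b) By \eqref{eq:flow}, $2\dot\theta=\frac d{dt}\|Z\|^2=4\ip RM=4D-2\|M\|^2$.

(c) If $\theta\ge\sqrt k\|X\|$, then $\|M\|\ge\|X\|$, and so $\dot\theta=2\ip RM\le0$. Thus $\theta(t)\le\max\{\theta(0),\sqrt k\|X\|\}$.

(d) Suppose $D(1)<0$, since otherwise there is nothing to prove. As $D$ is nondecreasing, $\dot\theta\le-\theta^2/k$ on $[0,1]$, and so $\theta(1/2)\le2k$. Also $\dot\theta\le2D(1)$ there. Hence $0\le\theta(1)\le2k+D(1)$.
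\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:loj}]
Put $h^2=(1+\|Z\|^2)\|\nabla J\|^2$, so that $\|M^TR\|\le h$ and $\|RM^T\|\le h$. If both of these products vanish, then $M$ and $R$ have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $M$ are then singular values of $X$, and $D=\frac12\|M\|^2$. So $D\le\delta_0$ forces $M=0$. The set of $M$ with $0\le D\le\delta_0$ is compact. Hence there is $h_0\in(0,1]$ such that $h\le h_0$ implies $\|M\|\le\sigma_r/4$. For $h>h_0$ the claim is trivial.

Let $h\le h_0$. In singular bases of $R$, write $R=\diag(R_1,R_2)$, where $R_1$ is $r\times r$ and $\sigma_r(R_1)\ge3\sigma_r/4$. Partition $X$, the rows of $W$ and the columns of $S$ accordingly. By \eqref{eq:flow}, $\|W_1\|,\|S_1\|\le K\|\nabla J\|$. Thus
\[
X_{11}=R_1+W_1S_1=R_1+O(h^2),\qquad X_{12}=W_1S_2=O(h),\qquad X_{21}=W_2S_1=O(h).
\]
Since $\sigma_r(X_{11})\ge\sigma_r/2$ and $X$ has rank $r$, we have $X_{22}=X_{21}X_{11}^{-1}X_{12}=O(h^2)$. Therefore $2D\le\|X\|^2-\|R_1\|^2=O(h^2)$.
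\end{proof}

\section{The Upper Bound for the First Plateau}\label{app:upper}

Fix $b$ so large that $\Prob(\|Z_0\|^2>b\sqrt t)\le\exp(-k\|X\|\sqrt{2t}/\eps)$ for large $t$. Call a trajectory a \emph{survivor} if $\|Z_0\|^2\le b\sqrt t$ and $T_0>t$. By Lemma \ref{lem:basic}, a survivor has $\|C\|_*\le\|Z_s\|^2\le K\sqrt t$ for all $s$. We treat two classes of survivors separately, each with its own waiting time $\tau$:
\[
\text{class I: } c_{\min}\ge t^{1/4},\ \ \tau=t^{-1/8};\qquad\qquad\text{class II: } c_{\min}<t^{1/4},\ \ \tau=t^{1/8}.
\]
Put $t_i=t-i\,t^{3/4}$ for $i=1,2,3$. A quantity is \emph{negligible} if it is $O(t^{-a})$ for every $a$, uniformly over survivors. Differential inequalities for norms are understood almost everywhere. We bound the volume occupied by survivors at time $2\tau$, and then transport the bound back to time $0$.

\paragraph{Step (i): the product is small.}
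By Lemma \ref{lem:loj}, $\dot D=\|\nabla J\|^2\ge D/(K\sqrt t)$ while $0\le D\le\delta_0$. Since $D$ is nondecreasing and $D(t)<\delta_0$, on $[0,t_1]$ we have
\[
D\le\eta:=\delta_0\exp(-t^{1/4}/K).
\]
On this interval Lemma \ref{lem:basic} gives $\dot\theta\le2\eta-\theta^2/k-c_{\min}\theta$. By comparison,
\[
\theta(s)\le\min\{k/s,\ K\sqrt t\,e^{-c_{\min}s}\}+2\eta s .
\]
In both classes $\theta(\tau)\le Kt^{-1/8}$. Integrating Lemma \ref{lem:basic}(b) gives $\int_s^{t_1}\|M\|^2\le\theta(s)+2\eta t$, which is at most $K/s$. By Cauchy--Schwarz, the integral of $\|M\|$ over $[s,2s]\cap[\tau,t_1]$ is at most $K$ for each $s\ge\tau$. Hence
\begin{equation}\label{eq:small}
\int_\tau^{t_1}\|M\|^2\le Kt^{-1/8},\qquad\int_\tau^{t_1}\|M\|\le K\log t .
\end{equation}

\paragraph{Step (ii): the coordinates seen by $X$ are negligible.}
Let $p_i=W^Tu_i$, $q_i=Sv_i$ and $\zeta=(p_i,q_i)_{i\le r}\in\R^{2rk}$. Let $Z^\perp=(W^\perp,S^\perp)$ consist of the remaining coordinates, those along $u_i$ and $v_i$ with $i>r$. By \eqref{eq:flow},
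\begin{equation}\label{eq:rows}
\dot p_i=\sigma_iq_i-SS^Tp_i,\qquad\dot q_i=\sigma_ip_i-W^TWq_i .
\end{equation}
Thus $\dot\zeta=A(C)\zeta-\Theta\zeta$, where $\Theta$ acts on each of the $2r$ vectors, and
\[
A(C)=\bigoplus_{i\le r}\begin{bmatrix}-C_-&\sigma_iI_k\\\sigma_iI_k&-C_+\end{bmatrix}.
\]
This symmetric matrix has $rk$ positive eigenvalues
\begin{equation}\label{eq:mu}
\mu_{ij}=\sqrt{\sigma_i^2+c_j^2/4}-|c_j|/2\ \ge\ \frac{\sigma_i^2}{|c_j|+\sigma_1}.
\end{equation}
Its other eigenvalues are $-\mu_{ij}-|c_j|\le-\omega$, where $\omega=\max\{\sigma_r,c_{\min}\}$. Write $\zeta=x+y$, with $x$ in the negative and $y$ in the positive eigenspace. With $\beta=\|M\|\ge\|\Theta\|$,
\[
\tfrac d{ds}\|x\|\le-\omega\|x\|+\beta(\|x\|+\|y\|),\qquad
\tfrac d{ds}\|y\|\ge\frac{\|y\|}{K\sqrt t}-\beta(\|x\|+\|y\|).
\]
While $\frac12\le\|x\|/\|y\|\le2$, this gives
\begin{equation}\label{eq:ratio}
\tfrac d{ds}\log(\|x\|/\|y\|)\le-\sigma_r+5\beta\le K\beta^2 .
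\end{equation}
By \eqref{eq:small}, for large $t$ the ratio can rise neither from $\frac12$ to $1$ nor from $1$ to $2$ during $[\tau,t_1]$.

Fix $s\in[2\tau,t_2]$ with $\zeta(s)\ne0$. Since $\zeta$ solves a linear equation, it never vanishes. If $\|y(s)\|\ge\|x(s)\|$, then $\|x\|\le2\|y\|$ on $[s,t_1]$, and so
\[
\|y(s)\|\le t^K\exp(-t^{1/4}/K)\,\|y(t_1)\| .
\]
Otherwise $\|y\|\le2\|x\|$ on $[\tau,s]$, and so $\|x(s)\|\le t^Ke^{-\omega\tau}\|x(\tau)\|$. In both classes $\omega\tau\ge t^{1/8}/K$, and always $\|\zeta\|\le Kt^{1/4}$. Therefore $\zeta$ is negligible on $[2\tau,t_2]$.

\paragraph{Step (iii): the volume at time $2\tau$.}
Fix a class and a value of $Z^\perp_{2\tau}$. Let $C^0$ be the imbalance of that value, let $A^0=A(C^0)$, and let $\Lambda^0$ be the sum of the positive eigenvalues of $A^0$. For a survivor with this value of $Z^\perp_{2\tau}$, the difference $C-C^0$ is negligible. So is $A(C)-A^0$, because $C\mapsto C_\pm$ is Lipschitz. From now on, split $\zeta=x+y$ according to $A^0$. Fix also the value of $x(2\tau)$.

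Take two survivors $Z,\tilde Z$ with these data and different values of $y(2\tau)$. Denote the differences of their coordinates $\zeta,x,y,Z^\perp$ by $\hat\zeta,\hat x,\hat y,\hat z$. We claim that on $[2\tau,t_2]$,
\begin{equation}\label{eq:diff}
\big\|\tfrac d{ds}\hat\zeta-A^0\hat\zeta\big\|\le\beta\|\hat\zeta\|+\eta'\|\hat z\|,\qquad
\tfrac d{ds}\|\hat z\|\le\beta\|\hat z\|+\eta'\|\hat\zeta\|,
\end{equation}
where $\eta'$ is negligible and now $\beta=\|M\|+\|\tilde M\|+\eta'$.

For the first inequality, subtract the two copies of \eqref{eq:rows}. The Gram matrices of the two trajectories differ by at most $Kt^{1/4}\|Z-\tilde Z\|$, and this difference multiplies the negligible vector $\tilde\zeta$.

For the second, put $M^\perp=W^\perp S^\perp$ and $f(Z^\perp)=\frac12\|M^\perp\|^2$. Then
\[
\dot Z^\perp=-\nabla f(Z^\perp)-\Big(W^\perp\textstyle\sum_{i\le r}q_iq_i^T,\ \sum_{i\le r}p_ip_i^TS^\perp\Big).
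\]
The last term is quadratic in $\zeta$, so its derivative is negligible on the segment from $Z$ to $\tilde Z$. Writing $\hat z=(G,H)$, direct expansion gives
\[
\ip{\nabla f(Z^\perp)-\nabla f(\tilde Z^\perp)}{\hat z}=\|M^\perp-\tilde M^\perp\|^2+\ip{M^\perp+\tilde M^\perp}{GH}\ge-\beta\|\hat z\|^2,
\]
since $M^\perp$ is a block of $M$. This proves \eqref{eq:diff}. The new $\beta$ obeys the same integral bounds as $\|M\|$ in \eqref{eq:small}.

Initially $\hat x=0$, $\hat z=0$ and $\hat y\ne0$. Consider the maximal initial subinterval of $[2\tau,t_2]$ on which $\|\hat x\|\le2\|\hat y\|$ and $\|\hat z\|\le\|\hat y\|$. On it,
\begin{equation}\label{eq:yhat}
\big\|\tfrac d{ds}\hat y-A^0\hat y\big\|\le K\beta\|\hat y\| .
\end{equation}
As $A^0$ is positive on the $y$-space, $\|\hat y(s')\|\le t^K\|\hat y(s)\|$ for $s'\le s$. In particular $\hat y$ does not vanish. Gronwall's inequality in \eqref{eq:diff} then gives $\|\hat z\|\le t^K\eta'\|\hat y\|\le\frac12\|\hat y\|$. The computation \eqref{eq:ratio}, with $2\beta$ in place of $\beta$, shows that $\|\hat x\|/\|\hat y\|$ never reaches $2$. So the subinterval is all of $[2\tau,t_2]$, and $\hat y(t_2)\ne0$. Thus the map $y(2\tau)\mapsto y(t_2)$ is injective on the survivors with the given data.

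Solutions of the variational equation along a survivor also satisfy \eqref{eq:diff}, by the same computation and the bound $\nabla^2f\succeq-\|M\|I$. Hence those that start in the $y$-space satisfy \eqref{eq:yhat} on $[2\tau,t_2]$. So the matrix $\Phi(s)=\partial y(s)/\partial y(2\tau)$ is invertible, and $\dot\Phi\Phi^{-1}$ is within $K\beta$ of the restriction of $A^0$ to the $y$-space. By Liouville's formula,
\[
\det\Phi(t_2)\ge t^{-K}e^{\Lambda^0(t_2-2\tau)}\ge t^{-K}e^{\Lambda^0t_3}.
\]
By Step (ii), $y(t_2)$ and $x(2\tau)$ lie in unit balls. Change variables in $y$ and integrate over $x(2\tau)$. We conclude that, for each value of $Z^\perp_{2\tau}$, the values of $\zeta(2\tau)$ taken by survivors of the class have volume at most $t^Ke^{-\Lambda^0t_3}$.

\paragraph{Step (iv): back to time $0$.}
By \eqref{eq:hess}, $\trace\nabla^2J=m\|S\|^2+n\|W\|^2\le K\sqrt t$ along a survivor. So the density of $Z_{2\tau}$ at a survivor is at most $\varphi(Z_0)e^{K\tau\sqrt t}$. Also $\|Z_0\|^2\ge\|C\|_*\ge\|C^0\|_*-1$, and $Z^\perp_{2\tau}$ ranges over a ball of volume at most $t^K$. By \eqref{eq:density} and Step (iii), the log-probability of each class is at most
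\[
\sup\Big\{-\frac{\|C^0\|_*}{2\eps^2}-\Lambda^0t_3\Big\}+K\tau\sqrt t+Kt^{1/4},
\]
where the supremum is over the matrices $C^0$ that occur in the class.

In class II, \eqref{eq:mu} gives $\Lambda^0\ge t^{-1/4}/K$, so the bound is at most $-t^{3/4}/K+Kt^{5/8}$. In class I, the last two terms are $O(t^{3/8})$. By \eqref{eq:mu} and the arithmetic-geometric mean inequality, each of the $k$ eigenvalues $c$ of $C^0$ contributes to $\|C^0\|_*/(2\eps^2)+\Lambda^0t_3$ at least
\[
\frac{|c|}{2\eps^2}+\frac{\|X\|^2t_3}{|c|+\sigma_1}\ \ge\ \frac{\|X\|\sqrt{2t_3}}{\eps}-\frac{\sigma_1}{2\eps^2}.
\]
Since $\sqrt{t_3}=\sqrt t-O(t^{1/4})$, this completes the proof of Theorem \ref{thm:first}. \qed

\section{The Manifolds $W^TW-SS^T=cI$}

Let $k\le r$, $\Delta>0$ and $C=cI_k$. The matrix $Y=\big[\begin{smallmatrix}W\\S^T\end{smallmatrix}\big]$ obeys $\dot Y=LY-\frac12YY^TY$, where
\[
L=\begin{bmatrix}\frac c2I_m&X\\X^T&-\frac c2I_n\end{bmatrix}.
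\]
The resulting Riccati equation for $YY^T$ has the known solution \cite{Fuk,Tar}, \cite[Proposition 1]{MBB}
\begin{equation}\label{eq:closed}
Y_tY_t^T=e^{tL}Y_0\Big(I_k+\int_0^tY_0^Te^{2sL}Y_0\,ds\Big)^{-1}Y_0^Te^{tL}.
\end{equation}
Put $h_i=(\sigma_i^2+c^2/4)^{1/2}$. The top $k$ eigenvalues of $L$ are $h_1,\dots,h_k$, and the others are at most $h_{k+1}$. Corresponding eigenvectors are $(u_i\cos\psi_i,\,v_i\sin\psi_i)$, where $\cos2\psi_i=c/(2h_i)$ and $\sin2\psi_i=\sigma_i/h_i$. Place them in the columns of $\Xi$, and let $B=\Xi^TY_0$.

\begin{lemma}\label{lem:scalar}
For large $t$, if $\|Z_0\|\le t$ and $T_*>t$, then $\sigma_k(B)\le t^6e^{-(h_k-h_{k+1})t}$.
\end{lemma}

\begin{proof}
Suppose the inequality fails. Put $\Omega=\diag(h_1,\dots,h_k)$ and $Q=B^{-1}e^{-t\Omega}$. Then $\|\Omega\|=O(t^2)$ and $\|Q\|=O(t^{-6})$. For $0\le s\le t$,
\[
e^{sL}Y_0Q=\Xi e^{(s-t)\Omega}+E_s,\qquad\Xi^TE_s=0,\qquad\|E_s\|=O(t^{-5}).
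\]
Multiplying the matrix inverted in \eqref{eq:closed} by $Q^T$ on the left and $Q$ on the right therefore gives $(2\Omega)^{-1}+O(t^{-9})$. Hence $Y_tY_t^T=2\Xi\Omega\Xi^T+O(t^{-3})$. Its upper right block is $W_tS_t=\sum_{i\le k}\sigma_iu_iv_i^T+o(1)$, which contradicts $T_*>t$.
\end{proof}

\subsection{The Upper Bound for $k=1$}\label{app:k1}

For $k=1$ every imbalance is scalar, and $\kappa=\Delta$. As in Appendix \ref{app:upper}, we may assume $\|Z_0\|^2\le b\sqrt t$ for a large constant $b$. Put $p=u_1^TW_0$ and $q=S_0v_1$, so that $B=p\cos\psi_1+q\sin\psi_1$. The angle depends on $Z_0$, so we pass to the polynomial
\[
F=2h_1B\,(q\cos\psi_1-p\sin\psi_1)=cpq-\sigma_1(p^2-q^2).
\]
We have $h_1-h_2=\Delta^2/(h_1+h_2)\ge\Delta^2/(\|Z_0\|^2+2\sigma_1)$. By Lemma \ref{lem:scalar}, on the shell $j\le\|Z_0\|^2<j+1$ the event $T_*>t$ implies
\[
|F|\le\eta_j:=t^7\exp\big(-\Delta^2t/(j+1+2\sigma_1)\big).
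\]

Fix all coordinates other than $p,q$, and set $x=p^2-q^2$ and $y=pq$. Then $c'=c-x$ is fixed and $F=x(y-\sigma_1)+c'y$. The map $(p,q)\mapsto(x,y)$ carries area to $(x^2+4y^2)^{-1/2}dx\,dy$. Let $0<\eta\le1$. We bound the measure of $\{|F|\le\eta\}$ in the square $|x|,|y|\le t$.

If $|y-\sigma_1|\ge\sigma_1/2$, then $x$ lies in an interval of length $K\eta$. Using $x^2+4y^2\ge\max\{4y^2,4|xy|\}$, the integral over $x$ is at most $K\min\{\eta/|y|,\sqrt{\eta/|y|}\}$. If $|y-\sigma_1|<\sigma_1/2$, the density is bounded, and the integral over $x$ is at most $K\min\{t,\eta/|y-\sigma_1|\}$. Integrating over $y$ gives $K\eta\log(t/\eta)$.

Since $\eta_j\ge e^{-Kt}$, the set $\{|F|\le\eta_j\}$ has volume at most $t^K\eta_j$ in the $j$-th shell. This bound is trivial if $\eta_j>1$. By \eqref{eq:density}, the probability of that set is at most
\[
\exp\Big(-\frac j{2\eps^2}-\frac{\Delta^2t}{j+1+2\sigma_1}+Kt^{1/4}\Big)\le\exp\big(-\Delta\sqrt{2t}/\eps+Kt^{1/4}\big).
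\]
Summing over the $O(\sqrt t)$ shells completes the proof of Theorem \ref{thm:last}(b). \qed

\subsection{Proof of Theorem \ref{thm:bal}}\label{app:bal}

Here $c=0$. Write $\gamma=\sigma_k-\sigma_{k+1}$. The loss along the flow depends only on the initial product, whose law is invariant under left and right orthogonal transformations. So we may take $\hat U,\hat V,\hat\Sigma$ independent, with $\hat U,\hat V$ uniform on their Stiefel manifolds. With $U_k=[u_1\cdots u_k]$ and $V_k=[v_1\cdots v_k]$,
\[
B=\Gamma\hat\Sigma^{1/2}/\sqrt2,\qquad\Gamma=U_k^T\hat U+V_k^T\hat V .
\]

\emph{Upper bound.} A $k\times k$ block $A$ of a uniform $n\times n$ orthogonal matrix, with $n\ge2k$, has density proportional to $\det(I-A^TA)^{(n-2k-1)/2}$ on $\|A\|_2<1$ \cite[Chapter 7]{Eat}. Since $n>2k$, the matrix $\Gamma$ has a bounded density with bounded support. If $\sigma_k(\Gamma)\le\eta$, then some row is within $\sqrt k\,\eta$ of the span of the others. This has probability at most $K\eta$.

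The same bound holds for the Gaussian factors $W$ and $S$, and $\sigma_k(\hat\Sigma)\ge\sigma_k(W)\sigma_k(S)$. By independence, $\Ex\,\sigma_k(B)^{-a}<\infty$ for every $a\in(0,1)$. Also $\|Z_0\|\le\|(W,S)\|$. Lemma \ref{lem:scalar} and Markov's inequality now give
\[
\Prob(T_*>t)\le K_a(t^6e^{-\gamma t})^a+e^{-t^2/K}.
\]
Take logarithms, let $t\to\infty$, and then let $a\to1$.

\emph{Lower bound.} At $\hat U=[u_1\cdots u_{k-1}\ u_{k+1}]$ and $\hat V=[v_1\cdots v_{k-1}\ v_{k+1}]$ we have $\Gamma=\diag(2,\dots,2,0)$. Near this point, let $x$ be the unit vector close to the last coordinate vector that is annihilated by the first $k-1$ rows of $\Gamma$. The smooth function $(\Gamma x)_k$ vanishes at the point. Its differential there is nonzero, as one sees by rotating $v_{k+1}$ toward $v_k$. Hence, with probability at least $e^{-\gamma t}/(Kt)$,
\[
|(\Gamma x)_k|\le e^{-\gamma t}/t,\qquad(u_{k+1}^T\hat U+v_{k+1}^T\hat V)x\ge\sqrt2,\qquad\|Z_0\|\le1 .
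\]

On this event, the vector $e^{tL}(\hat Ux,\hat Vx)$ has norm at least $e^{\sigma_{k+1}t}$, and its projection on the range of $\Xi$ has norm at most $e^{\sigma_{k+1}t}/t$. By \eqref{eq:closed} it lies in the range of $Y_t$. Both ranges have dimension $k$, so one of their principal angles has cosine at most $1/t$. Thus for some unit vector $e\in\R^k$, the vectors $u=U_ke$ and $v=V_ke$ satisfy $\|W_t^Tu+S_tv\|\le K/t$. It follows that
\[
u^TW_tS_tv\le\tfrac14\|W_t^Tu+S_tv\|^2=o(1),
\]
and so $\|R_t\|_2\ge u^TXv-o(1)\ge\sigma_k-o(1)$. Weyl's inequality gives $\sigma_i(R_t)\ge\sigma_{i+k}$ for $i\ge2$. Therefore $J(Z_t)\ge J_*+\Delta^2/2-o(1)$, and $T_*>t$ for large $t$. \qed

\end{document}
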